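\documentclass{lmcs}

\usepackage{hyperref}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{tikz}
\usetikzlibrary{automata,arrows.meta}

\newcommand{\ATLs}{\mathrm{ATL}^{*}}
\newcommand{\ATLsmp}{\mathrm{ATL}^{*}_{\mathsf{mp}}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\coal}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\mpf}{\mathit{mp}}
\newcommand{\pri}{\mathit{pri}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\need}{\mathit{need}}
\newcommand{\slack}{\mathit{sl}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\GF}{\mathbf{G}\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\depot}{\mathit{depot}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\toll}{\mathit{toll}}
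\newcommand{\buy}{\mathit{buy}}
\newcommand{\sell}{\mathit{sell}}

\begin{document}

\title[Memory Bounds for Mean-Payoff Guarantees]{Tight Memory Bounds for
  Multi-Dimensional Mean-Payoff Guarantees in a Fixed Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A formula of $\ATLsmp$ can require a coalition to enforce a temporal
  objective while meeting rational thresholds on $d$ mean payoffs. We ask how
  the number of states of a deterministic controller grows with the precision
  of the thresholds, when the game and the objective are fixed. In one
  dimension the worst case is known to be linear in the denominator. We show
  that in $d$ dimensions it is $\Theta(b^{d})$, where $b$ is a common
  denominator of the thresholds. The upper bound holds for every $\LTL$
  objective and every threshold vector that finite memory can enforce,
  including those on the Pareto boundary. Earlier general bounds give
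  $b^{O(d^{3})}$ even without a temporal objective. For $d \geq 2$, the lower
  bound holds in a game with $2d+1$ states and no temporal objective. We also
  determine the worst-case cost of approximating perfect recall. Coming
  within $\varepsilon$ of an arbitrary enforceable vector takes
  $\Theta(\varepsilon^{-d})$ states. If the vector is rational and fixed in
  advance, the cost remains $\Theta(\varepsilon^{-d})$ with a temporal
  objective and drops to $\Theta(\varepsilon^{-(d-1)})$ without one.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The logic $\ATLs$ \cite{AHK02} describes what coalitions of agents can achieve
in a concurrent game. Najib \cite{Naj26} recently extended it to $\ATLsmp$,
whose modalities also carry lower bounds on long-run average rewards. For a
vector $q \in \QQ^{d}$, the formula
\[
  \coal{C}_{\Lambda_q}\,\psi , \qquad
  \Lambda_q \;=\; \mpf_1 \geq q_1 \wedge \dots \wedge \mpf_d \geq q_d ,
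\]
holds if the coalition $C$ has a strategy all of whose outcomes satisfy $\psi$
and meet the $d$ thresholds. A finite-memory witness is a controller that can
be implemented.

The game and the objective $\psi$ usually describe a given system, whereas the
thresholds are chosen by a designer who trades one quantity against another.
A finer choice may need a larger controller. For $d = 1$, Najib shows that a
threshold with denominator $b$ needs $\Theta(b)$ memory states in the worst
case, with the game and the objective held fixed
\cite[Theorem~8.4]{Naj26}. We ask what replaces this linear law when several
quantities are constrained at once.

The exponent could conceivably depend on the size of the game, or on the
number of priorities needed to express $\psi$. It could also be larger on the
Pareto boundary, where no surplus is available to absorb rounding errors. We
show that the worst-case exponent is exactly $d$.

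\paragraph{Contributions.}
Strategies are deterministic throughout. The game, the coalition and the $\LTL$
objective are fixed, and the hidden constants depend on them.

\begin{enumerate}[(1)]
\item \emph{Exact thresholds.} If a threshold vector with common denominator
  $b$ can be enforced with finite memory, then $O(b^{d})$ states suffice
  (\autoref{thm:exact}). More precisely, the exponent is at most
  $\min\{d,K\}$, where $K$ is the number of positional counter-strategies in
  the product of the game with a parity automaton for $\psi$. The linear law
  therefore persists in every dimension when the opponents have no choices.

\item \emph{Approximation of perfect recall.} Every vector enforceable with
  perfect recall can be enforced up to $\varepsilon$ with
  $O(\varepsilon^{-d})$ states, while $\psi$ is still satisfied exactly
  (\autoref{thm:uniform}). Without a temporal objective, a fixed rational
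  vector can be approximated with $O(\varepsilon^{-(d-1)})$ states
  (\autoref{thm:fixed}).

\item \emph{Lower bounds.} All these exponents are attained by one family of
  games with weights in $\{-1,0,1\}$ (\autoref{thm:lower} and
  \autoref{cor:tight}). In particular, when a fixed vector is approximated,
  the single objective $\GF p$ can raise the exponent from $d-1$ to $d$, and
  no $\LTL$ objective raises it further.
\end{enumerate}

\autoref{tab:main} collects the bounds.

\begin{table}[!ht]
  \centering
  \caption{Worst-case number of memory states for a fixed game with
    $d \geq 2$ dimensions. The cited theorems give the upper bounds, and
    \autoref{thm:lower} gives the lower bounds. For $d = 1$ the last column is
    unchanged and the entries for $\psi = \top$ are constant.}
  \label{tab:main}
  \small
  \begin{tabular}{lcc}
    \toprule
    Guarantee & $\psi = \top$ & $\psi$ in $\LTL$ \\
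    \midrule
    Exact, finitely enforceable, denominator $b$
      & $\Theta(b^{d})$ (Thm.~\ref{thm:exact})
      & $\Theta(b^{d})$ (Thm.~\ref{thm:exact}) \\
    Within $\varepsilon$ of any enforceable vector
      & $\Theta(\varepsilon^{-d})$ (Thm.~\ref{thm:uniform})
      & $\Theta(\varepsilon^{-d})$ (Thm.~\ref{thm:uniform}) \\
    Within $\varepsilon$ of a fixed enforceable vector
      & $\Theta(\varepsilon^{-(d-1)})$ (Thm.~\ref{thm:fixed})
      & $\Theta(\varepsilon^{-d})$ (Thm.~\ref{thm:uniform}) \\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph{Related work.}
The closest result is the one-dimensional bound of \cite{Naj26}, whose upper
half rests on energy parity games \cite{CD12}. Finite-memory approximation is
known for one dimension with parity \cite{CHJ05} and for several dimensions
without it \cite{VCD15}. Najib transfers both facts to $\ATLsmp$ and leaves
their combination unproved \cite[Section~8.2]{Naj26}. \autoref{thm:uniform}
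covers this combination, with the optimal rate.

Under finite memory, multi-dimensional mean-payoff games are equivalent to
energy games \cite{VCD15}. Normalising a threshold multiplies the weights by
$b$, so general bounds for energy games apply to our question. Chatterjee,
Randour and Raskin bound the depth of a winning strategy tree by a polynomial
of degree $O(d^{2})$ in the largest weight \cite[Lemma~3]{CRR14}. Counting the
energy vectors up to that depth gives $b^{O(d^{3})}$ states in the absence of
parity. Their exponential lower bound uses growing games and threshold zero, so
it does not address the dependence on $b$. The small hypercube property of
Jurdzi\'nski, Lazi\'c and Schmitz \cite[Lemma~3.1]{JLS15} gives $b^{O(d^{4})}$
states, and their approach is extended to parity in \cite{CJLS17}. The bound of
\cite{JLS15} is polynomial in the number of vertices for fixed $d$. Our
constants depend on $K$, which may be exponential in that number, so our
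improvement concerns the dependence on the thresholds.

Several of our tools are classical. \autoref{lem:threads} is the edge induction
of \cite{GZ05,Kop06}, which was applied to energy games in \cite{BJK10,CRR14}.
Closed walks are described by circulations as in \cite{KS88}, parity is reduced
to safety by counters as in \cite{BJW02}, and credits are represented by
antichains as in \cite{CRR14}. The main new step is the schedule of
Lemmas~\ref{lem:tours} and~\ref{lem:paced}, which lets all priorities share one
clock without any loss of payoff. \autoref{thm:fixed} builds on Blackwell's
approachability argument \cite{Bla56}, adapted to graphs by Chatterjee and
Velner \cite{CV13}, and on the delayed switching between half-spaces used in
\cite{JLS15}. Finite memory combined with randomisation is studied in
\cite{LS09,CD16}; our lower bounds do not apply to that model.

\section{A motivating example}\label{sec:example}

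The following game shows why a controller may need $d$ counters. It also
supplies all our lower bounds. We write $e_1,\dots,e_d$ for the unit vectors.

\begin{exa}[Trading game]\label{exa:trade}
  In the game $\game_d$, where $d \geq 1$, agent~$1$ is a trader and agent~$2$
  represents the customers. Dimension~$1$ measures money, and dimensions
  $2,\dots,d$ measure stocks of goods.

  At the state $\depot$ the trader chooses $\mathit{stay}$ or $\mathit{go}$,
  while agent~$2$ chooses $i \in \{1,\dots,d\}$. After $\mathit{stay}$, the
  play moves to $\idle$ if $i = 1$ and to $\buy_i$ otherwise, and then returns
  to $\depot$. After $\mathit{go}$ it moves to $\toll$, the entrance of a
  market. At $\toll$ and at each of $\sell_2,\dots,\sell_d$, the trader alone
  selects the next state among $\depot, \sell_2,\dots,\sell_d$. The proposition
  $p$ holds only at $\toll$. The weights are
  \begin{gather*}
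    w(\depot) = w(\idle) = 0, \qquad w(\toll) = -e_1, \\
    w(\buy_i) = e_i - e_1, \qquad w(\sell_i) = e_1 - e_i .
  \end{gather*}
  There are $2d+1$ states. \autoref{fig:trade} shows the case $d = 2$.
\end{exa}

\begin{figure}
  \centering
  \begin{tikzpicture}[->, >={Stealth[round]}, semithick,
      every state/.style={minimum size=11mm, inner sep=1pt, font=\small},
      lbl/.style={font=\footnotesize, inner sep=1.5pt}]
    \node[state] (h) at (0,0)       {$\depot$};
    \node[state] (i) at (-3.4,1.1)  {$\idle$};
    \node[state] (b) at (-3.4,-1.1) {$\buy_2$};
    \node[state] (t) at (3.4,1.1)   {$\toll$};
    \node[state] (s) at (3.4,-1.1)  {$\sell_2$};
    \path
      (h) edge[bend right=14] node[lbl,above,sloped] {$(\mathit{stay},1)$} (i)
      (i) edge[bend right=8] (h)
      (h) edge[bend left=14] node[lbl,below,sloped] {$(\mathit{stay},2)$} (b)
      (b) edge[bend left=8] (h)
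      (h) edge[bend left=14] node[lbl,above,sloped] {$(\mathit{go},*)$} (t)
      (t) edge[bend left=8] (h)
      (t) edge (s)
      (s) edge[loop right] (s)
      (s) edge[bend left=14] (h);
  \end{tikzpicture}
  \caption{The game $\game_2$. The non-zero weights are $w(\buy_2) = (-1,1)$,
    $w(\sell_2) = (1,-1)$ and $w(\toll) = (-1,0)$.}
  \label{fig:trade}
\end{figure}

With perfect recall, the trader can enforce $\GF p$ with mean payoff $0$ in
every dimension. In the $r$-th period she stays $r$ times, goes to the market,
sells what she has bought and returns. The period has length $\Theta(r)$ and
weight $-e_1$, so the running sum after $t$ steps has norm $O(\sqrt{t})$.

Now let $d \geq 2$ and $b \geq 3$, and consider
\begin{equation}\label{eq:qb}
  q^{(b)} \;=\; (1/b,\ -2/b,\ 0,\dots,0) .
\end{equation}
The trader must make a small profit, and may slowly run down her stock of
good~$2$. In each period she stays $b-3$ times, and then sells what she has
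bought together with four further units of good~$2$. If she has bought $n$
units in total, the period has length $\ell = 2b+n \in [2b,3b]$ and weight
$(3,-4,0,\dots,0) \geq \ell\, q^{(b)}$. This strategy therefore enforces
$q^{(b)}$ with finite memory.

The strategy counts the purchases of each of the $d-1$ goods, and it also counts
time, so it has $O(b^{d})$ states. The toll prevents the trader from clearing
these counters often. We shall see that no other controller is smaller by more
than a constant factor.

\section{Models and memory}\label{sec:model}

Inequalities between vectors and the operations $\lfloor\cdot\rfloor$ and
$\lceil\cdot\rceil$ are componentwise. We write $\one$ for the all-ones vector
and $\|\cdot\|$ for the maximum norm. A vector $q \in \QQ^{d}$ \emph{has
denominator} $b$ if $b$ is a positive integer and $bq \in \ZZ^{d}$. The letter
$\varepsilon$ denotes a rational in $(0,1]$. Distinct elements of an antichain
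differ in one of their first $d-1$ coordinates. Hence an antichain in
$\{0,\dots,B\}^{d}$ has at most $(B+1)^{d-1}$ elements.

\subsection{Specifications}

We follow \cite[Section~3]{Naj26}. A \emph{weighted concurrent game structure}
$\game$ has finitely many agents, states and actions. In each round the agents
choose available actions simultaneously, and these determine the next state.
Each state $s$ has a set of atomic propositions and a weight
$w(s) \in \ZZ^{d}$. The mean payoff of a play $s^{0}s^{1}\cdots$ in dimension
$j$ is $\mpf_j = \liminf_{n} \frac1n\sum_{t<n} w_j(s^{t})$.

A strategy of a coalition $C$ maps finite sequences of states to available
joint actions of $C$. It has \emph{size} $m$ if it is computed by a
deterministic transducer with $m$ states, whose output and next memory state
depend on its current memory state and the current game state.

\begin{defi}[Memory of a threshold]\label{def:mem}
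  A \emph{specification} consists of a structure $\game$, a state $s$, a
  coalition $C$ and an $\LTL$ formula $\psi$. A $C$-strategy \emph{enforces}
  $q \in \QQ^{d}$ if its outcome from $s$ satisfies $\psi \wedge \Lambda_q$
  against every strategy of the other agents. The vector $q$ is
  \emph{enforceable} if some strategy enforces it. We write $\mem(q)$ for the
  least size of such a strategy, with $\mem(q) = \infty$ if none has finite
  size, and call $q$ \emph{finitely enforceable} if $\mem(q) < \infty$.
\end{defi}

The two notions of enforceability correspond to the truth of
$\coal{C}_{\Lambda_q}\psi$ under perfect-recall and finite-memory semantics. For
the latter, it makes no difference whether the opponents are also restricted to
finite memory \cite[Theorem~4.9]{Naj26}.

\subsection{Turn-based arenas}

An \emph{arena} $\arena$ is a finite directed graph without dead ends. Its
vertex set $V$ is partitioned into the vertices $V_1$ of player~$1$ and the
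vertices $V_2$ of player~$2$, and each vertex has a weight $w(v) \in \ZZ^{d}$
and a priority $\pri(v) \in \mathbb{N}$. Put $W = \max_v \|w(v)\|$.

\emph{Step} $t$ of a path $v^{0}v^{1}\cdots$ is the edge $(v^{t},v^{t+1})$. An
edge has the weight and the priority of its source. For a finite path or an
interval of steps $\gamma$, we write $|\gamma|$ for its number of steps and
$w(\gamma)$ for their total weight. A play satisfies $\Par$ if the least
priority that it sees infinitely often is even. Strategies and their sizes are
defined as above. We use the following reduction.

\begin{prop}[{\cite[Theorems~4.7 and~4.9]{Naj26}}]\label{prop:product}
  Fix a specification and a deterministic parity automaton for $\psi$ with
  state set $Q$. There are an arena $\Pi$ with $d$ dimensions, called the
  \emph{product}, and a vertex $v^{0}$ such that the following hold for every
  $q \in \QQ^{d}$.
  \begin{enumerate}[\em(1)]
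  \item The vector $q$ is enforceable iff player~$1$ wins
    $\Par\wedge\Lambda_q$ from $v^{0}$. It is finitely enforceable iff she wins
    with finite memory.
  \item If she has a winning strategy of size $m$, then $\mem(q) \leq m|Q|$.
  \end{enumerate}
\end{prop}

In $\Pi$, player~$1$ chooses a joint action of $C$, and player~$2$ then chooses
among the successor states compatible with it. The automaton advances once per
round. For $\psi = \top$ we use an automaton with one state.

Let $T$ be the set of positional strategies of player~$2$ in an arena $\arena$,
and let $K = |T|$. Thus $K$ is the product of the out-degrees of the vertices
in $V_2$. For $\tau \in T$, the graph $\arena_\tau$ retains at each vertex of
$V_2$ only the edge chosen by $\tau$.

A \emph{subarena} is induced by a set of vertices that contains some successor
of each of its player~$1$ vertices and all successors of its player~$2$
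vertices. A player~$1$ strategy that wins in a subarena also wins in $\arena$.
There are finitely many subarenas, and none has a larger value of $K$.

\begin{defi}[Good arena]\label{def:good}
  A non-empty closed walk $\gamma$ is \emph{$q$-good} if its least priority is
  even and $w(\gamma) \geq |\gamma|\,q$. An arena is \emph{$q$-good} if, for
  every $\tau \in T$ and $v \in V$, some $q$-good closed walk of $\arena_\tau$
  is reachable from $v$ in $\arena_\tau$.
\end{defi}

\begin{lem}\label{lem:good}
  Suppose that $\sigma$ wins $\Par\wedge\Lambda_q$ from $v^{0}$. Then $v^{0}$
  lies in a subarena in which player~$1$ wins from every vertex, and which is
  $q'$-good for every $q' < q$. If $\sigma$ has finite memory, this subarena is
  also $q$-good.
\end{lem}

\begin{proof}
  The vertices that occur in plays consistent with $\sigma$ induce a subarena.
  For each of its vertices $v$, fix a consistent history ending in $v$ and
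  continue with $\sigma$. By prefix independence, this wins from $v$ inside the
  subarena. Let $\rho$ be the resulting path from $v$ against a positional
  strategy $\tau$.

  If $\sigma$ has finite memory, then $\rho$ is ultimately periodic and its
  period is $q$-good. In general, let $H$ be the set of edges that occur
  infinitely often in $\rho$, and choose a time after which only these edges
  occur. The vertex visited at that time recurs infinitely often. The closed
  walk up to a sufficiently late recurrence has edge set $H$ and mean weight at
  least $q'$. The least priority in $H$ is even, so this walk is $q'$-good.
\end{proof}

\section{Exact thresholds}\label{sec:exact}

In this section we fix an arena $\arena$, and all hidden constants depend only
on it. We first build a strategy with no regard to its size. This strategy never
falls more than $O(b)$ behind the thresholds, and it satisfies a bounded form of
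the parity condition with respect to a clock of period $O(b)$. We then compress
it to the clock and an antichain of $O(b^{d-1})$ credit vectors.

\subsection{Threads}

Every play is an interleaving of $K$ paths, one for each positional strategy of
player~$2$.

\begin{lem}[Interleaving]\label{lem:threads}
  There is a deterministic finite automaton that reads the steps of a path and
  assigns to each step an element of $T$, called its \emph{thread}, such that:
  \begin{enumerate}[\em(1)]
  \item the thread of a step leaving a vertex of $V_1$ does not depend on the
    target of that step;
  \item for every $\tau \in T$, the steps with thread $\tau$, taken in order,
    form a path of $\arena_\tau$.
  \end{enumerate}
\end{lem}

\begin{proof}
  We use induction on the number of vertices in $V_2$ with several successors.
  If there is none, then $K = 1$ and the claim is trivial. Otherwise let $u$ be
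  such a vertex, with successors $u_1,\dots,u_r$. Let $\arena_k$ be the arena
  in which $(u,u_k)$ is the only edge leaving $u$.

  Give a step colour $k$ if the latest step leaving $u$, up to and including
  this one, is $(u,u_k)$. Give it colour $1$ if there is no such step. The
  colour changes only at steps leaving $u$. Hence, when steps of colour $k$ are
  interrupted, they stop at $u$ and resume at $u$, so they form a path of
  $\arena_k$. Feed this path to the automaton for $\arena_k$ given by the
  induction hypothesis. The sets of positional player~$2$ strategies of the
  arenas $\arena_k$ partition $T$, which gives~(2). A step leaving $V_1$ does
  not change the colour, which gives~(1).
\end{proof}

We may therefore describe a strategy by telling each thread how to extend its
own path. Formally, consider a rule that is given the earlier steps, the current
vertex $v$ and the thread $\tau$ of the current step, and returns an edge of
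$\arena_\tau$ leaving $v$. If $v \in V_1$, player~$1$ knows $\tau$ before she
moves and can obey the rule. If $v \in V_2$, the step obeys the rule
automatically, since it is the only edge of $\arena_\tau$ leaving $v$.

\subsection{Tours and laps}

Each thread could simply repeat a $q$-good closed walk. However, player~$2$
controls the speed of the threads, and the walks may have length of order $b$.
A slow thread could then visit an odd priority in many clock periods before
reaching a smaller even one. We therefore give each thread a second closed walk,
of constant length, which it can insert at any moment. This short walk need not
meet the thresholds. The next lemma provides a common accounting for all
threads, so that the cost of one thread's short walk can be recovered by any
other thread.

\begin{lem}[Tours and laps]\label{lem:tours}
  Let $q$ have denominator $b$, and let $\HH$ be a non-empty family of edge
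  sets of $q$-good closed walks. There are integers
  $n^{\circ}, n^{\bullet} \geq 1$ and vectors
  $y^{\circ}, y^{\bullet} \in \ZZ^{d}$ such that, with
  $L = Kn^{\circ} + n^{\bullet}$:
  \begin{enumerate}[\em(1)]
  \item $n^{\circ} = O(1)$, $\|y^{\circ}\| = O(1)$, $L = O(b)$ and
    $L > 2Kn^{\circ} + K|V|$;
  \item $Ky^{\circ} + y^{\bullet} = Lq$;
  \item each $H \in \HH$ is the edge set of a closed walk of length $n^{\circ}$
    and weight at least $y^{\circ}$, called its \emph{tour}, and of a closed
    walk of length $n^{\bullet}$ and weight at least $y^{\bullet}$, called its
    \emph{lap}.
  \end{enumerate}
\end{lem}

\begin{proof}
  Consider non-negative unknowns $z = (f_H, r_H)_{H \in \HH}$, where
  $f_H \in \RR^{H}$ and $r_H \in \RR^{d}$. Let $\Sigma(n,y)$ be the linear
  system which states, for every $H \in \HH$, that $f_H$ has equal inflow and
  outflow at each vertex, and that
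  \[
    \sum_{e \in H} f_H(e) = n , \qquad
    \sum_{e \in H} f_H(e)\,w(e) - r_H = y .
  \]
  Its matrix is integral and depends only on $\HH$. Let $\nu$ be the number of
  scalar unknowns, and let $\Delta$ be the product of the absolute values of
  the non-zero minors of the matrix.

  The non-negative solutions of $\Sigma(b,bq)$ form a bounded polyhedron. Let
  $S$ be the set of coordinates that are positive somewhere on it. Scaling the
  edge counts of the given closed walks to total $b$ yields a solution, so $S$
  contains every coordinate $f_H(e)$. Since $b$ and $bq$ are integral, Cramer's
  rule shows that every vertex of the polyhedron has denominator $\Delta$. For
  each coordinate choose a vertex maximising it, add these $\nu$ vertices, and
  multiply by $\Delta$. The result is a non-negative integer solution $z$ of
  $\Sigma(b',b'q)$ with support $S$, where $b' = \nu\Delta b$.

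  Only finitely many pairs $(\HH,S)$ arise as $q$ and $b$ vary. For each of
  them, fix once and for all integral $n^{\circ}$ and $y^{\circ}$ and a
  non-negative integer solution $z^{\circ}$ of $\Sigma(n^{\circ},y^{\circ})$
  with support $S$. The preceding paragraph shows that such a choice exists.
  Thus $n^{\circ}$, $y^{\circ}$ and $z^{\circ}$ are bounded independently of $q$
  and $b$. Put
  \[
    M = K\bigl(\|z^{\circ}\| + 2n^{\circ} + |V|\bigr) + 1 , \qquad
    L = Mb' , \qquad z^{\bullet} = Mz - Kz^{\circ} .
  \]
  Then $z^{\bullet}$ is positive on $S$ and zero elsewhere. It solves
  $\Sigma(n^{\bullet},y^{\bullet})$ for $n^{\bullet} = L - Kn^{\circ}$ and
  $y^{\bullet} = Lq - Ky^{\circ}$. This proves~(1) and~(2).

  Each $H$ is connected, and both $z^{\circ}$ and $z^{\bullet}$ give a positive
  integer circulation on it. By Euler's theorem, each of these circulations is
  the edge count of a closed walk. This proves~(3).
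\end{proof}

Given $L$, we call the steps $jL,\dots,(j+1)L-1$ of a play its \emph{block} $j$,
for $j \geq 0$.

\begin{lem}[Paced strategy]\label{lem:paced}
  Let $\arena$ be $q$-good, where $q \in [-W,W]^{d}$ has denominator $b$. There
  are positive integers $L = O(b)$, $B = O(b)$ and $R = O(1)$ with
  $Lq \in \ZZ^{d}$, and a player~$1$ strategy, such that in every consistent
  play:
  \begin{enumerate}[\em(1)]
  \item every finite interval $J$ of steps satisfies
    $w(J) \geq |J|\,q - B\one$;
  \item if $k$ is odd and a finite interval $J$ contains no priority smaller
    than $k$, then the steps of $J$ with priority $k$ lie in at most $R$ blocks.
  \end{enumerate}
\end{lem}

\begin{proof}
  For each $\tau$ and $v$, let $H(\tau,v)$ be the edge set of a $q$-good closed
  walk reachable from $v$ in $\arena_\tau$. Apply \autoref{lem:tours} to the
  family of these sets. By item~(2) of that lemma, $Lq$ is integral.

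  \emph{The strategy.} A thread $\tau$ whose first step leaves $v$ is assigned
  the set $H = H(\tau,v)$. It begins by following a shortest path of
  $\arena_\tau$ to a vertex of $H$. We call these steps \emph{approach steps};
  the whole play has at most $K|V|$ of them. The thread then repeats the lap of
  $H$, rotated to start at that vertex. It may interrupt the lap to perform the
  tour of $H$ once, and then resumes the lap where it stopped. This is possible
  because the tour visits every vertex of $H$, and so can be rotated to start
  and end at the current vertex.

  A thread is \emph{free} if it has finished its approach and is not in the
  middle of a tour. A free thread that takes a step in block $j$ starts a tour
  exactly when at least one of the following holds:
  \begin{enumerate}[(i)]
  \item it has not yet started a tour in block $j$;
  \item the threads together have so far started fewer than $jK$ tours.
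  \end{enumerate}

  \emph{Counting tours.} Let $N_j$ be the number of tours started in blocks
  $0,\dots,j$. We show by induction that
  \begin{equation}\label{eq:count}
    jK \;\leq\; N_j \;\leq\; (j+1)K .
  \end{equation}
  At most $jK$ tours have been started when block $j$ begins. Once the count has
  reached $jK$, only~(i) applies in this block, and it applies at most once per
  thread. This gives the upper bound. The lower bound is trivial for $j = 0$.
  Suppose that $j \geq 1$ and $N_j < jK$. Then~(ii) holds throughout block $j$,
  so the block contains no lap step. Fewer than $K$ tours start in it, since
  $N_{j-1} \geq (j-1)K$, and at most $K$ are under way when it begins. Hence
  $L \leq 2Kn^{\circ} + K|V|$, which contradicts \autoref{lem:tours}(1).

  \emph{Proof of (1).} Write $|J| = xL$ with $x$ real. By \eqref{eq:count}, the
  number of tours started before time $t$ is $tK/L + O(1)$. At most $K$ tours
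  are under way at any time. Hence $J$ contains $N = xK + O(1)$ complete tours,
  and $O(1)$ other tour steps and approach steps.

  Split the lap steps of each thread in $J$ into consecutive groups of
  $n^{\bullet}$ steps. This leaves fewer than $Kn^{\bullet}$ steps over in total.
  Each group is a rotation of a lap, so it has weight at least $y^{\bullet}$. If
  there are $N'$ groups, counting steps gives
  \[
    Nn^{\circ} + N'n^{\bullet} \;=\; x(Kn^{\circ} + n^{\bullet}) + O(L) .
  \]
  Since $n^{\bullet} \geq L/2$, it follows that $N' = x + O(1)$. Moreover
  $\|y^{\bullet}\| \leq LW + K\|y^{\circ}\| = O(L)$. Therefore
  \[
    w(J) \;\geq\; Ny^{\circ} + N'y^{\bullet} - O(L)\one
      \;\geq\; x(Ky^{\circ} + y^{\bullet}) - O(L)\one
      \;=\; |J|\,q - O(L)\one .
  \]

  \emph{Proof of (2).} Consider a thread that takes a lap step or a tour step of
  priority $k$ in $J$. The least priority of its set $H$ is even, and hence
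  smaller than $k$. Every tour uses all of $H$, so no tour of this thread is
  contained in $J$. The thread thus takes fewer than $2n^{\circ}$ tour steps in
  $J$. By~(i), its first non-approach step in any block is a tour step. It
  therefore takes non-approach steps in fewer than $2n^{\circ}$ of the blocks
  contained in $J$. Adding the blocks with approach steps and the two blocks at
  the ends of $J$, we may take $R = 2Kn^{\circ} + K|V| + 2$.
\end{proof}

\subsection{Compression}

A \emph{monitor} is a deterministic finite automaton that reads the vertices of
a play and outputs a vector in $\ZZ^{d}$ on each transition. Its transition
function may be partial. A play is \emph{$B$-safe} if the run of the monitor on
it is defined forever and the outputs in every finite interval sum to at least
$-B\one$.

\begin{lem}[Compression]\label{lem:compress}
  Fix a monitor with $n$ states and $B \in \mathbb{N}$. If player~$1$ has a
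  strategy all of whose plays from $v^{0}$ are $B$-safe, then she has such a
  strategy of size at most $1 + |V|\,n\,(B+1)^{d-1}$.
\end{lem}

\begin{proof}
  Let $\sigma$ be the given strategy. The \emph{position} of a history
  $h = v^{0}\cdots v^{t}$ consists of $v^{t}$ and the monitor state reached
  after $v^{0}\cdots v^{t-1}$. A position $u$ determines the next monitor state
  and the next output $o(u)$. For $h$ consistent with $\sigma$, put
  \[
    \need_j(h) \;=\; \max\Bigl(-\sum_{t \leq i < t'} o_j^{\,i}\Bigr) ,
  \]
  where the maximum ranges over all $t' \geq t$ and all consistent plays
  extending $h$, and $o^{\,i}$ is the output at time $i$. Then
  $\need(h) \in \{0,\dots,B\}^{d}$. If $h$ has position $u$ and $hv$ is
  consistent with $\sigma$, then $\need(hv) \leq \need(h) + o(u)$.

  Let $X_u$ be the set of minimal vectors among the needs of the consistent
  histories with position $u$. It is an antichain, so
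  $|X_u| \leq (B+1)^{d-1}$. For each $x \in X_u$, fix a consistent history
  $h(u,x)$ with position $u$ and need $x$.

  The new strategy maintains the current position $u$ and some $x \in X_u$,
  chosen arbitrarily at the start. At a vertex of $V_1$ it plays
  $\sigma(h(u,x))$. Whichever player selects the next vertex $v$, the history
  $h(u,x)\,v$ is consistent with $\sigma$, and its position $u'$ is that of the
  actual play. The strategy chooses $x' \in X_{u'}$ with
  \[
    x' \;\leq\; \need(h(u,x)\,v) \;\leq\; x + o(u) .
  \]
  Only positions reached under $\sigma$ occur, so the run of the monitor is
  defined. By telescoping, the outputs in any interval sum to at least the
  difference of two vectors in $\{0,\dots,B\}^{d}$. The play is thus $B$-safe. A
  transducer implements this strategy by storing the previous pair $(u,x)$, or
  an initial symbol.
\end{proof}

\subsection{The upper bound}

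\begin{prop}\label{prop:arena}
  If $\arena$ is $q$-good and $q$ has denominator $b$, then from each vertex
  player~$1$ wins $\Par\wedge\Lambda_q$ with a strategy of size
  $O(b^{\min\{d,K\}})$.
\end{prop}

\begin{proof}
  No coordinate of $q$ exceeds $W$. Raising to $-W$ every coordinate below $-W$
  preserves both hypotheses, so we may assume $q \in [-W,W]^{d}$.

  \emph{Exponent $d$.} Take $L$, $B$ and $R$ from \autoref{lem:paced}. We build
  a monitor that stores the time $t$ modulo $L$ and, for each odd priority $k$,
  a flag and a counter $c_k \in \{0,\dots,R\}$. All are initially zero. On
  reading a vertex $v$ it does the following, in order:
  \begin{enumerate}[(a)]
  \item if $t \equiv 0 \pmod L$, it clears all flags;
  \item it clears the flag and the counter of every odd $k > \pri(v)$;
  \item if $k = \pri(v)$ is odd and its flag is clear, it sets the flag and
    increments $c_k$; the transition is undefined if $c_k$ would exceed $R$;
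  \item it outputs $w(v) + \lfloor tq \rfloor - \lfloor (t+1)q \rfloor$ and
    advances the time.
  \end{enumerate}
  The output is well defined because $Lq$ is integral. The monitor has $O(b)$
  states. The counter $c_k$ records in how many blocks $k$ has occurred since
  the last smaller priority. The outputs over an interval $J$ differ from
  $w(J) - |J|\,q$ by less than $1$ in each coordinate.

  By \autoref{lem:paced}, player~$1$ can ensure that the play is $(B+1)$-safe.
  By \autoref{lem:compress}, she can do so with
  $O(b)\cdot O(b^{d-1}) = O(b^{d})$ states. In a $(B+1)$-safe play the running
  sum of $w - q$ is bounded below, so $\Lambda_q$ holds. If the least priority
  seen infinitely often were an odd $k$, then $c_k$ would be cleared finitely
  often and incremented infinitely often. Hence $\Par$ holds too.

  \emph{Exponent $K$.} Let each thread approach its set $H$ as in
  \autoref{lem:paced}, and then repeat the closed walk made of $K$ tours and one
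  lap. This walk has length $L$ and weight at least $Lq$. The running sum of
  $w - q$ is bounded below in each thread, and hence in the play. The edges seen
  infinitely often form a union of sets $H$, so their least priority is even.
  The strategy stores the previous vertex, the state of the automaton of
  \autoref{lem:threads}, and one of $O(L)$ values for each thread. Its size is
  $O(b^{K})$.
\end{proof}

\begin{thm}[Exact thresholds]\label{thm:exact}
  Fix a specification with $d$ dimensions, and let $K$ be the number of
  positional player~$2$ strategies in its product. There is a constant $c$ such
  that every finitely enforceable vector $q$ with denominator $b$ satisfies
  \[
    \mem(q) \;\leq\; c\cdot b^{\min\{d,K\}} .
  \]
\end{thm}

\begin{proof}
  By \autoref{prop:product}(1) and \autoref{lem:good}, the vertex $v^{0}$ lies
  in a $q$-good subarena of $\Pi$. Apply \autoref{prop:arena} to this subarena,
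  and then \autoref{prop:product}(2). As there are finitely many subarenas, one
  constant serves for all $q$.
\end{proof}

\begin{rem}[Nested formulae]
  The bound $O(b^{d})$ also holds when $\psi$ contains strategic subformulae.
  These can be replaced by fresh propositions \cite[Lemma~4.1]{Naj26}, and a
  fixed game admits only finitely many labellings by those propositions. The
  constant is therefore independent of the thresholds of the inner modalities.
\end{rem}

\section{Approximating perfect recall}\label{sec:approx}

Some enforceable vectors are not finitely enforceable. We now bound the memory
needed when each threshold may be lowered by $\varepsilon$.

\subsection{Arbitrary thresholds}

\begin{thm}[Uniform approximation]\label{thm:uniform}
  Fix a specification with $d$ dimensions. There is a constant $c$ such that
  $\mem(q - \varepsilon\one) \leq c\cdot\varepsilon^{-d}$ for every enforceable
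  $q$ and every $\varepsilon$.
\end{thm}

\begin{proof}
  Put $b = \lceil 2/\varepsilon \rceil$ and
  $q' = (\lfloor bq \rfloor - \one)/b$. Then $q'$ has denominator $b$ and
  $q - \varepsilon\one \leq q' < q$. By \autoref{prop:product}(1) and
  \autoref{lem:good}, the vertex $v^{0}$ lies in a $q'$-good subarena of $\Pi$.
  As in the proof of \autoref{thm:exact}, we obtain $\mem(q') = O(b^{d})$.
\end{proof}

Equivalently, for large $m$, strategies of size $m$ come within $O(m^{-1/d})$ of
every vector that perfect recall can enforce.

\subsection{A fixed threshold without a temporal objective}

The clock in \autoref{prop:arena} serves two purposes: it tracks the fractional
part of $tq$, and it paces the parity condition. When $q$ is fixed and
$\psi = \top$, neither is necessary. A strategy must still avoid changing its
behaviour too often, since each change may have a cost. We achieve this without
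a clock, by making the credit vector travel a long distance between changes.

\begin{thm}[Fixed threshold]\label{thm:fixed}
  Fix a specification with $d$ dimensions and $\psi = \top$, and fix an
  enforceable $q \in \QQ^{d}$. There is a constant $c$, which may depend on $q$,
  such that $\mem(q - \varepsilon\one) \leq c\cdot\varepsilon^{-(d-1)}$ for
  every $\varepsilon$.
\end{thm}

\begin{proof}
  Replacing $w$ by a positive integer multiple of $w - q$ with integer values,
  we may assume $q = 0$. By \autoref{prop:product} and \autoref{lem:good}, we
  may work in an arena in which player~$1$ wins $\Lambda_0$ from every vertex.
  Let $\Gamma$ be the set of weights of its simple cycles, and put
  $D = \sum_{g \in \Gamma}\|g\|$. Define
  \[
    P \;=\; \Bigl\{\, \sum_{g \in \Gamma} s_g\, g + r \;:\;
      s \in [-1,1]^{\Gamma},\ r \in \RR^{d}_{\geq 0} \Bigr\} .
  \]
  This is an upward-closed rational polyhedron. For $\lambda \geq 0$, the
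  minimum of $\lambda\cdot x$ over $P$ is $-\sum_g |\lambda\cdot g|$. Hence there
  is a finite set $\LL$ of non-negative rational vectors, each with coordinate
  sum $1$, such that for every integer $k \geq 1$,
  \[
    x \in kP \quad\text{iff}\quad
    \slack_\lambda(x) := \lambda\cdot x + k\sum_{g \in \Gamma}|\lambda\cdot g|
      \;\geq\; 0 \ \text{ for all } \lambda \in \LL .
  \]

  Let $X_k$ be the set of minimal elements of $kP \cap \ZZ^{d}$. Since $kP$ is
  bounded below, each of its integer points lies above an element of $X_k$. If
  $x \in X_k$ and $x \geq k\sum_g s_g g$ with $s \in [-1,1]^{\Gamma}$, then
  $x = \lceil k\sum_g s_g g \rceil$ by minimality. Thus $X_k$ is an antichain in
  $\{-kD,\dots,kD\}^{d}$, and $|X_k| = O(k^{d-1})$.

  Call $S \subseteq \LL$ \emph{compatible} if there are no $g \in \Gamma$ and
  $\lambda,\lambda' \in S$ with $\lambda\cdot g < 0 < \lambda'\cdot g$. We need
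  three facts, whose constants do not depend on $k$.

  \emph{(a) There is $\eta > 0$ such that
  $S(x) = \{\lambda \in \LL : \slack_\lambda(x) \leq \eta k\}$ is compatible for
  every $x \in kP$.} Choose $\eta$ smaller than every non-zero value
  $|\lambda\cdot g|$. Writing $x = k\sum_g s_g g + r$, we have
  \[
    \slack_\lambda(x) \;=\; \lambda\cdot r
      + k\sum_{g \in \Gamma}\bigl(s_g\,\lambda\cdot g + |\lambda\cdot g|\bigr) ,
  \]
  and every summand is non-negative. Suppose that
  $\lambda\cdot g < 0 < \lambda'\cdot g$. If $s_g \leq 0$, then
  $\slack_\lambda(x) > \eta k$. If $s_g \geq 0$, then
  $\slack_{\lambda'}(x) > \eta k$. So $\lambda$ and $\lambda'$ do not both lie
  in $S(x)$.

  \emph{(b) For every compatible $S$, player~$1$ has a positional strategy
  $\sigma_S$ such that the weight $g$ of each simple cycle consistent with it
  satisfies $\lambda\cdot g \geq 0$ for all $\lambda \in S$.} Put
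  $\mu = \sum_{\lambda \in S}\lambda$. By superadditivity of $\liminf$,
  player~$1$ can secure non-negative mean payoff for the one-dimensional weight
  $\mu\cdot w$ from every vertex. By positional determinacy \cite{EM79}, a single
  positional strategy $\sigma_S$ does so from all vertices. Every cycle
  consistent with it has $\mu\cdot g \geq 0$. If $\lambda\cdot g < 0$ for some
  $\lambda \in S$, compatibility would give $\mu\cdot g < 0$.

  \emph{(c) There is $A \geq \max\{D,1\}$ such that $\|x' - x\| \leq A$ whenever
  $x, x' \in X_k$, $g \in \Gamma$ and $x' \leq x + g$.} Put
  $r = x + g - x' \geq 0$ and fix a dimension $j$. Since $x - e_j \notin kP$,
  some $\lambda \in \LL$ has $0 \leq \slack_\lambda(x) < \lambda_j$. Then
  \[
    0 \;\leq\; \slack_\lambda(x')
      \;=\; \slack_\lambda(x) + \lambda\cdot g - \lambda\cdot r
      \;\leq\; \lambda_j + D - \lambda_j r_j .
  \]
  Hence $r_j \leq 1 + D/\lambda_{\min}$, where $\lambda_{\min}$ is the least
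  positive coordinate of a vector in $\LL$. Take
  $A = D + 1 + D/\lambda_{\min}$.

  \emph{The strategy.} Let $k \geq 2A/\eta$. The memory holds a vector
  $x \in X_k$, a compatible set $S$, and a simple path ending at the current
  vertex. Initially $x$ is arbitrary, $S = S(x)$ and the path has no steps.
  Player~$1$ follows $\sigma_S$ and appends each step to the path. When a step
  closes a cycle, of weight $g$, she removes the cycle and replaces $x$ by some
  $x' \in X_k$ with $x' \leq x + g$. If now $\slack_\lambda(x') < A$ for some
  $\lambda \notin S$, she performs a \emph{reset}: she replaces $S$ by $S(x')$
  and discards all steps of the stored path.

  This maintains the invariant that $\slack_\lambda(x) \geq A$ for all
  $\lambda \notin S$. To see that $x'$ exists, note that the stored steps were
  all played under the current $\sigma_S$. By~(b), adding $g$ does not decrease
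  $\slack_\lambda$ for $\lambda \in S$. For $\lambda \notin S$ it decreases
  $\slack_\lambda$ by at most $D \leq A$. Thus $x + g \in kP$.

  \emph{The guarantee.} At the start and after each reset, every
  $\lambda \notin S$ has $\slack_\lambda(x) > \eta k$. By~(c), each update of $x$
  changes this value by at most $A$. The next reset is therefore at least
  $(\eta k - A)/A \geq \eta k/(2A)$ steps away.

  The first $t$ steps consist of removed cycles, discarded paths and the current
  path. By telescoping, the removed cycles have total weight at least
  $-2kD\one$. There are at most $1 + 2At/(\eta k)$ paths, each of weight at
  least $-|V|W\one$. Every mean payoff is thus at least $-2A|V|W/(\eta k)$. This
  is at least $-\varepsilon$ for some $k = O(1/\varepsilon)$, and the strategy
  has size $O(|X_k|) = O(k^{d-1})$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We return to the game $\game_d$ of \autoref{exa:trade}, with initial state
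$\depot$ and $C = \{1\}$. A controller that has built up a surplus can afford to
forget some information for a while. We therefore examine it at a configuration
where a suitable weighted surplus is least.

\begin{lem}\label{lem:lower}
  Let $\delta > 0$ and $\kappa = \lfloor 1/(16d^{2}\delta) \rfloor$. Suppose that
  a strategy of size $m$ in $\game_d$ guarantees mean payoff at least $-\delta$
  in every dimension. Then $m \geq \kappa^{d-1}$. If moreover none of its
  outcomes ends in $(\depot\;\idle)^{\omega}$, then $m \geq \kappa^{d}$.
\end{lem}

\begin{proof}
  We may assume $\kappa \geq 1$. A \emph{configuration} is a pair of a game
  state and a memory state. Fixing the strategy gives a finite graph on the
  reachable configurations, in which agent~$2$ makes all remaining choices. We
  work inside a bottom strongly connected component of this graph, with the
  shifted weights $u = w + \delta\one$.

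  \emph{Potentials.} Agent~$2$ can reach any cycle and repeat it, so every cycle
  has non-negative $u$-weight in each dimension. We may therefore define
  $\phi_j(\xi)$ as the least $u_j$-weight of a path in the component that ends
  in the configuration $\xi$, the empty path included. For every path $\pi$ from
  $\xi$ to $\xi'$ we have $\phi(\xi') \leq \phi(\xi) + u(\pi)$.

  Put $\eta = 2d\delta \leq 1$ and $\lambda = (1, 1+\eta, \dots, 1+\eta)$. Since
  $\lambda\cdot\delta\one \leq (2d-1)\delta < \eta$, we have
  \begin{equation}\label{eq:drift}
    \lambda\cdot u(\sell_i) < 0 , \qquad
    \lambda\cdot u(\toll) < \eta - 1 , \qquad
    \lambda\cdot u(s) < 2\eta \ \text{ for every state } s .
  \end{equation}
  Let $\xi_0$ minimise $\lambda\cdot\phi$. For a path $\pi$ from $\xi_0$ to
  $\xi$, the vector $r = \phi(\xi_0) + u(\pi) - \phi(\xi)$ is non-negative. By
  the choice of $\xi_0$,
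  \begin{equation}\label{eq:leak}
    0 \;\leq\; r_j \;\leq\; \lambda\cdot r \;\leq\; \lambda\cdot u(\pi)
    \qquad\text{for every } j .
  \end{equation}

  \emph{The trader cannot leave.} Call a path from $\xi_0$ \emph{short} if its
  length $t$ is less than $2d\kappa$. In that case
  $2\eta(t+1) \leq 8d^{2}\delta\kappa \leq \frac12$. Applying \eqref{eq:drift}
  and \eqref{eq:leak} to a single step shows that the game state of $\xi_0$ is
  not a selling state. If a short path ended at $\toll$, extending it by one
  step would give a path with $\lambda\cdot u(\pi) < 2\eta t + \eta - 1 < 0$,
  contrary to \eqref{eq:leak}. The market is entered only through $\toll$, so
  short paths visit only $\depot$, $\idle$ and the states $\buy_i$.

  \emph{The trader must count.} Let $\pi$ be a short path of length $t$ from
  $\xi_0$ to $\xi$, with $a_i$ steps leaving $\buy_i$. For $i \geq 2$,
  \[
    \phi_i(\xi) - \phi_i(\xi_0) \;=\; a_i + \delta t - r_i .
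  \]
  By \eqref{eq:drift} and \eqref{eq:leak}, both $\delta t$ and $r_i$ lie in
  $[0,\frac12)$. Thus $a_i$ is the integer nearest to
  $\phi_i(\xi) - \phi_i(\xi_0)$, and $\xi$ determines $(a_2,\dots,a_d)$.

  From $\xi_0$, move to $\depot$ in at most one step. For
  $n \in \{0,\dots,\kappa-1\}^{d}$, let agent~$2$ then choose each $i \geq 2$
  exactly $n_i$ times, in increasing order of $i$, and finally choose $1$
  exactly $n_1$ times. The resulting path has at most $1 + 2d(\kappa-1)$ steps.
  It is short, so the trader stays throughout, and it ends in a configuration
  $\xi(n)$ with game state $\depot$. This configuration determines
  $(n_2,\dots,n_d)$. Hence $m \geq \kappa^{d-1}$.

  Finally, suppose that $\xi(n) = \xi(n')$ with $n \neq n'$. Then $n$ and $n'$
  differ only in their first coordinate, so one path extends the other by a cycle
  through $\depot$ and $\idle$. Repeating this cycle gives an outcome ending in
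  $(\depot\;\idle)^{\omega}$. If there is no such outcome, the $\kappa^{d}$
  configurations $\xi(n)$ have distinct memory states.
\end{proof}

\begin{thm}[Lower bounds]\label{thm:lower}
  The following hold in $\game_d$, with $q^{(b)}$ as in \eqref{eq:qb}.
  \begin{enumerate}[\em(1)]
  \item Let $d \geq 2$, $\psi = \top$ and $b \geq 3$. Then $q^{(b)}$ is finitely
    enforceable, and
    \[
      \mem(q^{(b)}) \;\geq\; \lfloor b/(32d^{2}) \rfloor^{d} .
    \]
  \item Let $d \geq 2$, $\psi = \top$ and $\varepsilon \leq \frac16$. Some
    enforceable $q$ satisfies
    \[
      \mem(q - \varepsilon\one) \;\geq\;
        \lfloor 1/(144d^{2}\varepsilon) \rfloor^{d} .
    \]
  \item Let $d \geq 1$ and $\kappa = \lfloor 1/(16d^{2}\varepsilon) \rfloor$. The
    vector $0$ is enforceable both for $\psi = \top$ and for $\psi = \GF p$. In
    the first case $\mem(-\varepsilon\one) \geq \kappa^{d-1}$, and in the second
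    $\mem(-\varepsilon\one) \geq \kappa^{d}$.
  \end{enumerate}
\end{thm}

\begin{proof}
  The enforceability of $q^{(b)}$ and of $0$ was shown in \autoref{sec:example}.
  An outcome ending in $(\depot\;\idle)^{\omega}$ has $\mpf_1 = 0$ and falsifies
  $\GF p$. It is therefore excluded by a positive threshold in dimension~$1$, and
  also by the objective $\GF p$.

  For~(1), apply \autoref{lem:lower} with $\delta = 2/b$. For~(2), take
  $q = q^{(b)}$ with $b = \lfloor 1/(2\varepsilon) \rfloor \geq 3$. Then
  $2\varepsilon \leq 1/b \leq 4\varepsilon$. The first coordinate of
  $q - \varepsilon\one$ is positive and all coordinates are at least
  $-9\varepsilon$, so the lemma applies with $\delta = 9\varepsilon$. For~(3),
  apply it with $\delta = \varepsilon$.
\end{proof}

\begin{cor}[Optimal exponent]\label{cor:tight}
  For all $d, K \geq 1$ there is a specification with $d$ dimensions whose
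  product has at most $K$ positional player~$2$ strategies, and in which, for
  every $b \geq 3$, some finitely enforceable vector with denominator $b$ needs
  $\Omega(b^{\min\{d,K\}})$ memory states.
\end{cor}

\begin{proof}
  Put $k = \min\{d,K\}$ and use $\game_k$, padded with $d-k$ dimensions whose
  weights and thresholds are zero. If $k \geq 2$, take $\psi = \top$. The only
  branching player~$2$ vertex of the product is the one reached by
  $\mathit{stay}$ at $\depot$. It has $k$ successors, and
  \autoref{thm:lower}(1) gives the bound. If $k = 1$, take $\psi = \GF p$.
  Player~$2$ then has no choices. The threshold $-1/b$ is finitely enforceable by
  \autoref{thm:uniform}, and it needs $\Omega(b)$ states by
  \autoref{thm:lower}(3).
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For a fixed game and $\LTL$ objective, a deterministic controller with
$d\log_2 b + O(1)$ bits of memory can meet any finitely enforceable threshold
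vector with denominator $b$, and in the worst case this many bits are necessary
(\autoref{thm:exact} and \autoref{cor:tight}). Of the $d$ factors of $b$, one is
a clock and the others record a minimal credit vector. When a fixed rational
vector is only to be approximated, the clock can be removed in the absence of a
temporal objective (\autoref{thm:fixed}), but not in general
(\autoref{thm:lower}).

Two questions remain. The first is whether the exponent $d$ can be achieved with
a constant that, for fixed $d$ and $\psi$, is polynomial in the size of the game
and its largest weight. The second concerns individual specifications. Our
exponents are worst-case values, and we do not know whether the exponent of a
given specification is always an integer, or whether it can be computed.

\end{document}
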